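# Sharp uniform deviation bounds and minimax inference for high-dimensional mean breaks under polynomial β-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We studied finite-sample inference for mean breaks in a $p$-dimensional series of length $n$ with heavy tails, arbitrary cross-sectional dependence, and mixing coefficients $\beta(k)\lesssim k^{-a}$, $a>0$. We proved a tail bound for the number of failures in a nested block coupling. It gives a uniform deviation inequality for the truncated cumulative sum (CUSUM) process in which the mixing costs of dimension and confidence add instead of multiplying. For medians over windows, it gives a uniform deviation bound of minimax order. As a consequence, breaks of size $\kappa$ and spacing $d$ are detectable with error probability $\alpha$ once $d\gtrsim N(\kappa)\log(np/(d\alpha))+(n/\alpha)^{1/(a+1)}$, for an explicit function $N$. The locations of $K$ such breaks admit simultaneous confidence intervals with length of order $N(\kappa)\log(K/\alpha)+(K/\alpha)^{1/a}$, free of $n$ and $p$. For small $\alpha$ and jumps no larger than the noise scale, we proved lower bounds that match both rates up to constants.

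**Keywords:** robust change-point inference; β-mixing; Berbee coupling; uniform deviation; minimax rates; finite-sample confidence intervals

**Mathematics Subject Classification:** Primary 62M10, 62C20; Secondary 60E15, 62G35, 62H15

## 1. Introduction

A procedure that searches a high-dimensional series for structural breaks must separate them from two kinds of accident. With many coordinates, some coordinate will drift by chance. Under slow mixing, the whole series will occasionally make a long excursion that resembles a change of regime. Standard blocking arguments use one block length to control both effects, and the resulting bounds multiply their costs.

This paper shows that the costs add, and determines both. Its starting point is the work of Alnssyan, Alsubie, and Dar [1] on one interior break in stationary β-mixing noise with $2+\delta$ moments. Their main result, Theorem 4.1, is a uniform deviation bound for a truncated CUSUM process, from which they derive a test and a localization radius of order at least $\sqrt{n\log(np/\alpha)}/\kappa$ at unit noise scale.

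Minimax theory for Gaussian and sub-Gaussian noise is developed in [11, 14, 17]. Heavy-tailed testing is treated in [10], mainly for independent entries, with an extension to temporal dependence. Gaussian approximations for dependent high-dimensional series are used in [2, 5, 8]. The main localization theorem of [5] is stated for linear processes, because the rates obtained there under polynomial β-mixing are too conservative. Median-of-means estimators under mixing are analyzed in [9, 12]. Under the weaker condition of strong mixing with $a>1$, [12] obtains failure probability $O(n^{-a}\log^a n)$ for one mean. The closest probabilistic results are Rio's scalar Fuk–Nagaev inequality [16, Chapter 6] and the coupling bounds for empirical processes in [6].

The paper makes five contributions. First, it bounds the tail of the number of blocks at which a coupling fails, with no reference to the dimension. Second, it corrects and strengthens Theorem 4.1 of [1]. With $L\asymp\log(p/\alpha)$, the mixing cost $(n/\alpha)^{1/(a+1)}L$ becomes
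$$n^{1/(a+1)}\big(L^{a/(a+1)}+\alpha^{-1/(a+1)}\big).$$
Third, it proves a uniform deviation bound for window medians whose radius and range of window lengths are both optimal in order. Fourth, it derives tests, estimators, and confidence intervals for an unknown number of breaks with unknown spacings and sizes, without stationarity or trimming. Fifth, it proves matching lower bounds. In the model of [1], the optimal localization radius is of order $\kappa^{-2}\log(1/\alpha)+\alpha^{-1/a}$.

**Organization.** Section 2 defines the model and procedures. Section 3 proves the coupling and single-block estimates. Section 4 contains the main results and their proofs. Section 5 discusses implementation and limitations, and Section 6 concludes.

## 2. Model, estimands, and procedures

### 2.1. Mean breaks in a high-dimensional series

We observe $X_t=\mu_t+\varepsilon_t\in\mathbb R^p$, $1\le t\le n$, with deterministic $\mu_t$. The change-points $\tau_1<\dots<\tau_K$ are the indices $t$ with $\mu_{t+1}\ne\mu_t$. The null hypothesis is $K=0$. With $\tau_0=0$ and $\tau_{K+1}=n$, set
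$$\kappa_i:=\|\mu_{\tau_i+1}-\mu_{\tau_i}\|_\infty,\qquad d_i:=\min\{\tau_i-\tau_{i-1},\,\tau_{i+1}-\tau_i\}.$$
Time intervals are always sets of integers.

### 2.2. Dependence, tails, and rates

Let $\beta(U,V)$ be the total variation distance (the supremum over events) between the law of $(U,V)$ and the product of its marginals. Put $\beta(k):=\max_t\beta((\varepsilon_s)_{s\le t},(\varepsilon_s)_{s\ge t+k})$ and $\beta(0):=1$.

**Assumption 2.1** (Mixing). *There are $a,c_0>0$ with $\beta(k)\le c_0k^{-a}$ for all $k\ge1$.*

**Assumption 2.2** (Tails). *One of the following holds with a scale $\sigma>0$.*

*(a) For some $q\in(1,\infty)$, $\mathbb E\varepsilon_{t,j}=0$ and $\|\varepsilon_{t,j}\|_q\le\sigma$ for all $t,j$.*

*(b) For each $j$, the law of $\varepsilon_{t,j}$ does not depend on $t$, and $\mathbb P(|\varepsilon_{t,j}|>\sigma)\le1/8$. In this case we set $q=\infty$.*

Case (b) requires no moments. The model of [1] satisfies it with $\sigma=3M_{2+\delta}^{1/(2+\delta)}$, where $M_{2+\delta}$ is their moment bound. Geometric mixing implies Assumption 2.1 for every $a$. Unless stated otherwise, constants depend only on $(a,q,c_0)$.

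Define $\theta:=\frac{a}{a+1}\left(1-\frac1q\right)$. For $x\ge1$ and $z:=\max\{1,\sigma/\kappa\}$, let
$$\psi(x):=\begin{cases}x^{-1/2},&\theta>\frac12,\\ x^{-1/2}(\log ex)^{1/2-1/q},&\theta=\frac12,\\ x^{-\theta},&\theta<\frac12,\end{cases}\qquad
N(\kappa):=\begin{cases}z^2,&\theta>\frac12,\\ z^2(\log ez)^{1-2/q},&\theta=\frac12,\\ z^{1/\theta},&\theta<\frac12.\end{cases}$$
The function $\psi$ decreases to zero, and
$$\psi(Ax)\le\psi(A)\psi(x)\quad(A,x\ge1),\qquad \sigma\psi(N(\kappa))\le2\kappa.\tag{2.1}$$
For $\theta=1/2$, these follow from $\log(eAx)\le\log(eA)\log(ex)$ and $\log(eN(\kappa))\le3\log(ez)$.

### 2.3. Truncated contrast and window medians

As in [1], let $\mathcal T_u$ clip each coordinate to $[-u,u]$. For $0<\gamma<1/2$ and $k\in\mathcal I_n(\gamma):=[\gamma n,(1-\gamma)n]$, set
$$D^{(u)}(k):=\sqrt{\frac{k(n-k)}n}\Big(\frac1k\sum_{t\le k}\mathcal T_u(X_t)-\frac1{n-k}\sum_{t>k}\mathcal T_u(X_t)\Big),\qquad\Theta^{(u)}(k):=\mathbb ED^{(u)}(k).$$

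For a block of real numbers with empirical distribution function $\widehat F$, let $T$ be their mean if $q<\infty$, and their interquartile mean $2\int_{1/4}^{3/4}\widehat F^{-1}$ if $q=\infty$. In both cases $T$ is translation equivariant and nondecreasing in each argument.

The constants $C_0,\dots,C_3$ and $\ell_0$ below are fixed in the proofs. For each power of two $h\le n$, put
$$m_h:=\Big\lceil C_1\log\frac{enp}{h\alpha}\Big\rceil,\qquad \ell_h:=\lfloor h/m_h\rfloor.$$
Call $h$ *admissible* if $\ell_h\ge\ell_0$ and $h\ge C_2(n/\alpha)^{1/(a+1)}$. Write $w(\ell):=C_0\sigma\psi(\ell)$ and $r_h:=w(\ell_h)$.

In each window $W_{h,s}:=((s-1)h,sh]\subset[1,n]$, take the first $m_h$ blocks of length $\ell_h$. Let $\widehat\mu_{h,s}\in\mathbb R^p$ be the coordinatewise median of the values of $T$ on these blocks.

### 2.4. Test, estimator, and confidence intervals

Let $J_{h,s}:=\bigcup_{|i|\le1}W_{h,s+i}$ and $J^+_{h,s}:=\bigcup_{|i|\le3}W_{h,s+i}$. A pair $(h,s)$ with $h$ admissible and $J^+_{h,s}\subset[1,n]$ is *flagged* if
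$$\|\widehat\mu_{h,s+1}-\widehat\mu_{h,s-1}\|_\infty>10r_h.$$
Go through the flagged pairs in increasing order of $h$, then of $s$. *Retain* a pair if its interval $J$ is disjoint from those already retained. The test rejects if some pair is retained. Giving priority to short significant intervals follows [7, 14].

Each retained pair is refined as follows. Choosing a direction on separate data is the sample-splitting idea of [18].

1. Set $\widehat\Delta:=\widehat\mu_{h,s+3}-\widehat\mu_{h,s-3}$. Let $\hat\jmath$ maximize $|\widehat\Delta_j|$, and let $\widehat c$ be the midpoint of these two pilot estimates in coordinate $\hat\jmath$.
2. Let $\widehat\ell$ be the least integer $\ell\ge\ell_0$ with $w(\ell)\le\max\{r_h,\|\widehat\Delta\|_\infty/4\}$. Cut $J_{h,s}$ from the left into blocks of length $\widehat\ell$, discarding any remainder.
3. Block $b$ votes $Y_b=1$ if its value of $T$ in coordinate $\hat\jmath$ is on the same side of $\widehat c$ as the left pilot estimate, and $Y_b=-1$ otherwise. Let $\widehat b\ge0$ maximize $\sum_{i\le b}Y_i$.

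The estimator is $\widehat\tau:=(s-2)h+\widehat b\,\widehat\ell$. The confidence interval at error level $\eta$ is $\widehat\tau\pm\widehat R(\eta)$, where
$$\widehat R(\eta):=C_3\big(\widehat\ell\log(e/\eta)+\eta^{-1/a}\big).$$

## 3. Preliminaries

### 3.1. Classical tools

*Berbee's lemma* ([3]; see [16, Chapter 5]). Given Polish-valued $U_1,\dots,U_r$, there are independent $U_i^*\overset d=U_i$ with $U_1^*=U_1$ and
$$\mathbb P(U_i^*\ne U_i)\le\beta((U_1,\dots,U_{i-1}),U_i).$$
They can be taken to be functions of $(U_1,\dots,U_r)$ and an independent uniform variable.

*Rio's covariance inequality* [16, Chapter 1]. If $Q_U$ is the upper-tail quantile function of $|U|$, then $|\mathrm{Cov}(U,V)|\le2\int_0^{\beta(U,V)}Q_UQ_V$.

*Independent sums* [4, Chapter 2]. We use Hoeffding's inequality and two further bounds. If $H$ is a sum of independent $[0,k]$-valued variables and $\mathbb EH\le\lambda$, then
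$$\mathbb P(H\ge x)\le(e\lambda/x)^{x/k}.\tag{3.1}$$
If $V_b$ are independent and centered, with $|V_b|\le M$ and total variance at most $v$, then Bernstein's and Doob's inequalities give
$$\mathbb P\Big(\max_k\Big|\sum_{b\le k}V_b\Big|>\sqrt{2vL}+ML\Big)\le2e^{-L}.\tag{3.2}$$

### 3.2. A nested block coupling

Berbee's lemma controls only the mean number of failures. If we first make long stretches independent, the failures inside different stretches become independent, and their number concentrates. Blocking at several scales is used for scalar sums in [13]. Here it is applied to the failures themselves.

**Lemma 3.1** (Number of coupling failures). *Assume 2.1. Let $Z_1,\dots,Z_m$ be the restrictions of $\varepsilon$ to consecutive blocks of length $\ell$, the last possibly shorter. Put $\lambda:=c_0m\ell^{-a}$ and let $y\ge\max\{1,8\lambda\}$. There are a deterministic partition of $\{1,\dots,m\}$ into eight classes and variables $Z_b^*\overset d=Z_b$, independent within each class, such that*
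$$\mathbb P\big(\#\{b:Z_b^*\ne Z_b\}\ge48y\big)\le C\lambda y^{-a-1}.$$

*Proof.* Group the blocks into *long* intervals of $k_1:=\lceil y\rceil\le2y$ blocks. Split each long interval into *short* intervals of $k_2:=\lceil\sqrt y\rceil\le2\sqrt y$ blocks. In each splitting the last interval may be incomplete. The class of a block is given by three parities: that of its long interval, that of its short interval within the long one, and its own within the short one. Fix a class, and call an interval selected if it has the corresponding parities.

*Long intervals.* Selected long intervals are separated by at least $k_1\ell$ time points. Berbee's lemma replaces them by independent copies. The probability that any of them changes is at most
$$(m/k_1)\,c_0(k_1\ell)^{-a}\le\lambda y^{-a-1}.$$

*Short intervals.* Each copy has the original law. Inside each copy, apply Berbee's lemma to the selected short intervals, using independent auxiliary variables for different copies. All the resulting short intervals are independent and have their original laws. The number $H_1$ of blocks changed in this step is a sum of independent $[0,k_1]$-valued variables, and $\mathbb EH_1\le\lambda k_2^{-a}\le\lambda y^{-a/2}$. Since $4y/k_1\ge2$ and $\lambda\le y$, (3.1) gives
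$$\mathbb P(H_1\ge4y)\le(\lambda y^{-1-a/2})^2\le\lambda y^{-a-1}.$$

*Single blocks.* Repeat the last step for the selected blocks inside each new short interval. The resulting $Z_b^*$ are independent. The number $H_2$ of changes is a sum of independent $[0,k_2]$-valued variables with $\mathbb EH_2\le\lambda$. Since $2y/k_2\ge\sqrt y$ and $e\lambda/(2y)\le1/e$,
$$\mathbb P(H_2\ge2y)\le\frac{e\lambda}{2y}\,e^{1-\sqrt y}\le C\lambda y^{-a-1}.$$

Outside these three events the class has fewer than $6y$ changed blocks. Summing over the eight classes finishes the proof. □

**Lemma 3.2** (Uniform block counts). *Assume 2.1. Let $\ell^a\ge12288c_0$ and $c_*:=2^{-15}$. For any events $A_{b,j}$ determined by $Z_b$, $1\le j\le p$,*
$$\mathbb P\Big(\max_j\sum_{b=1}^m\big(\mathbf 1_{A_{b,j}}-\mathbb P(A_{b,j})\big)\ge\frac m{16}\Big)\le8pe^{-c_*m}+C(m\ell)^{-a}.$$

*Proof.* The bound exceeds one if $m<1536$. Otherwise apply Lemma 3.1 with $y=m/1536$. Fewer than $m/32$ blocks change, except with probability $C(m\ell)^{-a}$. For each class and each $j$, Hoeffding's inequality shows that the centered count computed from the $Z_b^*$ exceeds $m/256$ with probability at most $e^{-c_*m}$. Finally, $m/32+8m/256=m/16$. □

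### 3.3. Accuracy of a single block

The exponent $\theta$ is the one in Rio's Marcinkiewicz–Zygmund law [15]. We give a direct proof of the bound needed here, including the critical case.

**Lemma 3.3** (Single block). *Assume 2.1 and 2.2. There are constants $C_0,\ell_0$ and numbers $\nu_j$, determined by the noise law and equal to zero if $q<\infty$, such that every interval $B$ of length $\ell\ge\ell_0$ satisfies*
$$\mathbb P\big(|T((\varepsilon_{t,j})_{t\in B})-\nu_j|\ge w(\ell)\big)\le1/16.$$

*Proof.* We first show that centered real variables $V_t=f_t(\varepsilon_t)$ with $\|V_t\|_q\le1$, $1<q\le\infty$, satisfy
$$\mathbb E\Big|\frac1\ell\sum_{t\in B}V_t\Big|\le C\psi(\ell).\tag{3.3}$$

Let $q>2$ and $q^*:=(1-2/q)^{-1}$. Put
$$g_k(v):=\#\{0\le i<k:\beta(i)>v\}\le\min\{k,1+(c_0/v)^{1/a}\}.$$
For an interval $I$ of length at most $k$, the covariance inequality and Hölder's inequality give
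$$\mathrm{Var}\Big(\sum_{t\in I}V_t\Big)\le4\sum_{t\in I}\int_0^1g_kQ_{V_t}^2\le4|I|\,\|g_k\|_{q^*}.\tag{3.4}$$
Integration bounds $\|g_k\|_{q^*}$ by $C$, $C(\log ek)^{1/q^*}$, or $Ck^{1-a/q^*}$, according as $a>q^*$, $a=q^*$, or $a<q^*$. These are the cases $\theta>1/2$, $\theta=1/2$, and $\theta<1/2$.

Cut $B$ into intervals of length $k=\lceil\ell^{1/(a+1)}\rceil$. Apply Berbee's lemma separately to the odd and even intervals, and bound the coupling errors by Hölder's inequality. The left side of (3.3) is then at most
$$4\big(\|g_k\|_{q^*}/\ell\big)^{1/2}+2(c_0k^{-a})^{1-1/q}\le C\psi(\ell).$$

For $q\le2$, fix $q'>2$ with $\frac a{a+1}(1-1/q')<1/2$. Put $b:=\ell^{-a/(a+1)}$ and $u:=b^{-1/q}$. We have $\|\mathcal T_uV_t\|_{q'}\le u^{1-q/q'}$ and $\mathbb E|V_t-\mathcal T_uV_t|\le u^{1-q}$. After centering both parts, the previous case gives the bound
$$Cu^{1-q/q'}b^{1-1/q'}+2u^{1-q}\le C\ell^{-\theta}.$$
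This proves (3.3). For $q<\infty$ the lemma follows from Markov's inequality.

For $q=\infty$, let $F$ be the common distribution function in coordinate $j$, and set $\nu_j:=2\int_{1/4}^{3/4}F^{-1}$. By (3.3), $\mathbb E|\widehat F(x)-F(x)|\le C\psi(\ell)$ for every $x$. For $\ell_0$ large, with probability at least $31/32$ we have $\widehat F(-2\sigma)<1/4$ and $\widehat F(2\sigma)>3/4$. Both quantile functions then map $[1/4,3/4]$ into $[-2\sigma,2\sigma]$, so
$$|T-\nu_j|\le2\int_{-2\sigma}^{2\sigma}|\widehat F-F|.$$
The right side has mean at most $C\sigma\psi(\ell)$, and Markov's inequality concludes the proof. □

We enlarge $\ell_0$ so that Lemma 3.2 applies to all $\ell\ge\ell_0$, and set $C_1:=5/c_*$.

## 4. Main results

We begin with the two deviation bounds. Testing, localization, and confidence intervals follow from the second, and the lower bounds come last.

### 4.1. Uniform deviation for the truncated contrast

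Cut $[1,n]$ into consecutive blocks $B_b$ of length $\ell\le n$, the last possibly shorter, and define
$$v_\ell^2:=\max_j\frac1n\sum_b\mathrm{Var}\Big(\sum_{t\in B_b}\mathcal T_u(X_{t,j})\Big),\qquad \mathcal D:=\max_{k\in\mathcal I_n(\gamma)}\|D^{(u)}(k)-\Theta^{(u)}(k)\|_\infty.$$

**Theorem 4.1** (Uniform deviation with additive costs). *Assume only 2.1. For all $u,L>0$ and $x\ge\max\{\ell,16c_0n\ell^{-a}\}$,*
$$\mathbb P\Big(\mathcal D>\frac C{\sqrt\gamma}\Big\{v_\ell\sqrt L+\frac{u(\ell L+x)}{\sqrt n}\Big\}\Big)\le16pe^{-L}+\frac{Cn}{x^{a+1}}.\tag{4.1}$$
*In particular, let $L=\log(32p/\alpha)\le n$ and $\ell=\lceil(n/L)^{1/(a+1)}\rceil$. With probability at least $1-\alpha$,*
$$\mathcal D\le\frac C{\sqrt\gamma}\Big\{v_\ell\sqrt L+u\,n^{\frac1{a+1}-\frac12}\big(L^{\frac a{a+1}}+\alpha^{-\frac1{a+1}}\big)\Big\}.\tag{4.2}$$

*Proof.* Let $S_{k,j}$ be the centered partial sums of $\mathcal T_u(X_{t,j})$. Their block increments are bounded by $2u\ell$. There are $m\le2n/\ell$ blocks, so Lemma 3.1 applies with $y=x/\ell$, and its exceptional probability is at most $Cnx^{-a-1}$. Apply (3.2) to the coupled increments in each class and coordinate. Except with the probability in (4.1),
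$$\max_{k,j}|S_{k,j}|\le8\big(v_\ell\sqrt{2nL}+2u\ell L\big)+4u\ell\cdot48y+2u\ell.$$
The last two terms account for the changed blocks and for one incomplete block. Now use
$$D^{(u)}_j(k)-\Theta^{(u)}_j(k)=\sqrt{\frac n{k(n-k)}}\Big(S_{k,j}-\frac knS_{n,j}\Big),\qquad\frac{k(n-k)}n\ge\frac{\gamma n}2.$$
This proves (4.1). For (4.2), note that $n\ell^{-a}\le\ell L$ and take $x=C\{\ell L+(n/\alpha)^{1/(a+1)}\}$. □

**Remark 4.2** (Comparison). Requiring every block to couple, as in [1], forces $\ell\gtrsim(n/\alpha)^{1/(a+1)}$. The last bracket in (4.2) is then replaced by $L\alpha^{-1/(a+1)}$. Controlling the failures in expectation, as in [6], gives the product $L^{a/(a+1)}\alpha^{-1/(a+1)}$. Proposition 4.11 shows that the term in $\alpha$ in (4.2) cannot be reduced.

**Remark 4.3** (The variance in [1]). Inequality (4.3) of [1] uses the marginal variance with an absolute constant $C'$. It fails in that form. Take $p=1$, $\mu_t=0$, $u=\log n$, and $\varepsilon_t=\ell^{-1/2}\sum_{i=0}^{\ell-1}g_{t-i}$ with independent standard normal $g_t$, so that $\beta(\ell)=0$. At $x^2=3C'\gamma^{-1}\log n$, that inequality claims a probability of at most $n^{-2+o(1)}$. The untruncated contrast at $\lfloor n/2\rfloor$ is normal with variance tending to $\ell$, and truncation acts with superpolynomially small probability. The true probability is therefore at least $n^{-3C'/(2\gamma\ell)+o(1)}$, a contradiction for fixed $\ell>C'/\gamma$. This is why (4.1) uses block variances.

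### 4.2. Uniform deviation for window medians

Assumptions 2.1 and 2.2 are in force from now on. A long excursion moves a sum in proportion to its length, but it leaves a median accurate unless it covers a fixed fraction of the window. This removes the polynomial term in $\alpha$ from the radius.

**Theorem 4.4** (Uniform deviation over scales, positions, and coordinates). *With probability at least $1-\alpha$, for all admissible $h$ and all $s,j$,*
$$\min_{t\in W_{h,s}}\mu_{t,j}-r_h\le\widehat\mu_{h,s,j}-\nu_j\le\max_{t\in W_{h,s}}\mu_{t,j}+r_h.\tag{4.3}$$
*Here $r_h\asymp\sigma\psi\big(h/\log(enp/(h\alpha))\big)$.*

*Proof.* Fix a window. Call a block bad for $j$ if the event in Lemma 3.3 occurs. By Lemma 3.2 and $m_h\ell_h\ge h/2$, every coordinate has fewer than $m_h/8$ bad blocks, except with probability $8pe^{-c_*m_h}+Ch^{-a}$. By monotonicity and equivariance of $T$, the values on all other blocks satisfy the bounds in (4.3). Hence so does their median.

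There are at most $n/h$ windows of length $h$. The total failure probability is at most
$$\sum_{h\text{ admissible}}\Big(8e^{-5}\frac{\alpha h}n+\frac{Cn}{h^{a+1}}\Big)\le\alpha$$
when $C_2$ is large enough. □

Denote the event in Theorem 4.4 by $\mathcal G$. With $L=\log(enp/(h\alpha))$, admissibility asks only for $h\gtrsim L+(n/\alpha)^{1/(a+1)}$. The two arguments in Remark 4.2 would require $h\gtrsim L(n/\alpha)^{1/(a+1)}$ and $h\gtrsim L^{a/(a+1)}(n/\alpha)^{1/(a+1)}$. The gain is thus present even at a fixed confidence level.

### 4.3. Finite-sample level and power

A pair $(h,s)$ *isolates* $\tau_i$ if $\tau_i\in J_{h,s}$ and $J^+_{h,s}$ contains no other change-point.

**Theorem 4.5** (Level and power). *On $\mathcal G$, every retained interval $J$ contains a change-point, so the test has level $\alpha$. Also on $\mathcal G$, every $\tau_i$ with*
$$d_i\ge C\Big\{N(\kappa_i)\log\frac{enp}{d_i\alpha}+\Big(\frac n\alpha\Big)^{1/(a+1)}\Big\}\tag{4.4}$$
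*is isolated by a retained pair.*

*Proof.* Work on $\mathcal G$. If $J_{h,s}$ contains no change-point, the two estimates compared differ by at most $2r_h$. This gives the first claim. For the second we prove the following.

> $(*)$ Suppose that $h$ is admissible, that $\kappa_i>12r_h$, and that $[\tau_i-7h,\tau_i+7h]$ lies in $[1,n]$ and contains no other change-point. Then a retained pair of scale at most $h$ isolates $\tau_i$.

Choose $s$ with $\tau_i\in W_{h,s}$. The estimates on the two neighboring windows differ by at least $\kappa_i-2r_h>10r_h$, so $(h,s)$ is flagged. Hence $J_{h,s}$ meets a retained interval $J_{h',s'}$ with $h'\le h$, possibly itself. Then $J^+_{h',s'}\subset[\tau_i-7h,\tau_i+7h]$. The interval $J_{h',s'}$ contains a change-point, which must be $\tau_i$. This proves $(*)$.

Under (4.4), let $h$ be the power of two in $(d_i/16,d_i/8]$. Given $A\ge1$, a large enough $C$ makes $h$ admissible and gives $\ell_h\ge AN(\kappa_i)$. By (2.1), $r_h\le2C_0\psi(A)\kappa_i<\kappa_i/12$ for large $A$. Now apply $(*)$. □

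For one interior break in stationary noise, no noise parameter needs to be known. The next test plays the role of the self-normalized test in [1] and needs no variance lower bound.

**Proposition 4.6** (A scale-free test). *Let the noise be strictly stationary, with $q=\infty$. Fix an integer $d\le n/2$, and put $m=\lceil C_1\log(ep/\alpha)\rceil$ and $\ell=\lfloor d/m\rfloor$. In each coordinate, form the closed interquartile interval of the values of $T$ on the first $m$ blocks of length $\ell$, and likewise on the last $m$. Reject if the two intervals are disjoint in some coordinate.*

*If $d\ge C\{\log(ep/\alpha)+\alpha^{-1/a}\}$, the level is at most $\alpha$. If in addition $K=1$ and $d_1\ge d\ge CN(\kappa_1)\log(ep/\alpha)$, the power is at least $1-\alpha$.*

*Proof.* Let $\varpi_j$ be a median of the law of $T$ on a noise block in coordinate $j$. At each end of the sample, apply Lemma 3.2 to the noise events $\{T>\varpi_j\}$, $\{T<\varpi_j\}$, and $\{|T-\nu_j|\ge w(\ell)\}$. With probability at least $1-\alpha$, their frequencies are below $9/16$, $9/16$, and $1/8$ for all $j$. Each interquartile interval, after subtracting the local value of $\mu_{t,j}$, then contains $\varpi_j$ and lies within $w(\ell)$ of $\nu_j$. The intervals therefore meet under the null, and they are disjoint in some coordinate if $\kappa_1>2w(\ell)$. The last inequality follows from (2.1). □

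### 4.4. Localization and confidence intervals

**Theorem 4.7** (Coverage and diameter). *Fix $i$ and $\eta\in(0,1)$. Let $\mathcal G_i$ be the event that $\mathcal G$ holds and a retained pair isolates $\tau_i$. Let $\widehat\tau_i$ and $\widehat R_i$ be the output of that pair. Then*
$$\mathbb P\big(\mathcal G_i\cap\{|\widehat\tau_i-\tau_i|>\widehat R_i(\eta)\}\big)\le\eta,$$
*and on $\mathcal G_i$,*
$$\widehat R_i(\eta)\le C\big\{N(\kappa_i)\log(e/\eta)+\eta^{-1/a}\big\}.$$

*Proof. Reduction to boundedly many pairs.* On $\mathcal G$, a flagged pair that isolates $\tau_i$ has $\kappa_i>8r_h$, by (4.3). Let $h_-$ be the least admissible scale satisfying this inequality. If there is none, $\mathcal G_i$ is empty.

Fix a power of two $A$ with $\psi(A)\le1/2$. Scales above an admissible scale are admissible, and $\ell_{Ah}\ge A\ell_h$, so $r_{Ah}\le r_h/2$. If the retained scale satisfied $h\ge4Ah_-$, then $(*)$ would apply at scale $h/4$. A second retained interval would then contain $\tau_i$, contradicting disjointness.

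The retained pair therefore belongs to a deterministic family of at most $3\log_2(4A)$ pairs, each isolating $\tau_i$ and satisfying $\kappa_i>8r_h$. Fix one of them, and consider its refinement whether or not it is retained.

*The pilot windows.* Let $\mathcal G'\supset\mathcal G$ be the event that (4.3) holds on $W_{h,s-3}$ and $W_{h,s+3}$. On $\mathcal G'$,
$$\|\widehat\Delta\|_\infty\ge\kappa_i-2r_h\ge\max\{6r_h,3\kappa_i/4\}.$$
By (2.1), $\widehat\ell\le CN(\kappa_i)$, which proves the diameter bound. Moreover, the two values of $\mu_{t,\hat\jmath}+\nu_{\hat\jmath}$ lie on the same sides of $\widehat c$ as their pilot estimates, at distance at least
$$\|\widehat\Delta\|_\infty/2-r_h\ge\|\widehat\Delta\|_\infty/4\ge w(\widehat\ell).$$

The sets $W_{h,s-3}$, $J_{h,s}$, and $W_{h,s+3}$ are separated by gaps of length $h$. The joint law of the data on them is within $2c_0h^{-a}$ of the product of the three marginals. Since $|\widehat\tau-\tau_i|\le3h$, an error is possible only if $3h\ge C_3\eta^{-1/a}$. We may therefore work under the product law at a cost of $2c_0(3/C_3)^a\eta$.

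*The votes.* Condition on pilot data in $\mathcal G'$. By Lemma 3.3, a block lying on one side of the break votes wrongly with probability at most $1/16$. Let $b_0$ be the number of blocks that end at or before $\tau_i$.

If $\widehat b=b_0+k$ with $k\ge4$, then at least $k/2$ of the $k$ votes after $b_0$ equal $1$. At most one block straddles the break, so at least $k/4$ votes are wrong. For the power of two $m\in[k,2k)$, at least $m/8$ of the $m$ blocks after $b_0$ are then wrong. Here straddling and nonexistent blocks count as correct. The same argument applies to the left of $b_0$. Lemma 3.2 with $p=1$ gives, for $k_0\ge4$,
$$\mathbb P(|\widehat b-b_0|\ge k_0\mid\text{pilots})\le2\sum_{m=2^v\ge k_0}\big(8e^{-c_*m}+C(m\widehat\ell)^{-a}\big)\le C\big(e^{-c_*k_0}+(k_0\widehat\ell)^{-a}\big).$$

We have $|\widehat\tau-\tau_i|\le(|\widehat b-b_0|+1)\widehat\ell$. For $C_3\ge8$ we may thus take $k_0=\widehat R(\eta)/(2\widehat\ell)$. The error probability for this pair is at most $C\{(\eta/e)^{c_*C_3/2}+C_3^{-a}\eta\}$. Sum over the family and choose $C_3$ large. □

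If every break satisfies (4.4), exactly $K$ pairs are retained on $\mathcal G$. Let $\eta$ be $\alpha$ divided by the number of retained pairs. With probability at least $1-2\alpha$, simultaneously for all $i$,
$$|\widehat\tau_i-\tau_i|\le\widehat R_i(\eta)\le C\big\{N(\kappa_i)\log(eK/\alpha)+(K/\alpha)^{1/a}\big\}.\tag{4.5}$$
If $K=1$, coverage needs no signal condition, provided we report $[1,n]$ when nothing is retained.

### 4.5. Matching lower bounds

Throughout this subsection $0<\kappa\le\sigma$ and $\alpha\le\alpha_0$, where $\alpha_0>0$ is a small constant. Let $\mathcal P(d,\kappa)$ be the set of models satisfying Assumptions 2.1 and 2.2 with at least one break, all $d_i\ge d$, and all $\kappa_i=\kappa$. Write $\mathbf e_j$ for the $j$th unit vector.

The constructions use rare long excursions, a classical source of examples in mixing theory [16, Chapter 9]. To check mixing we use one elementary fact. If $(U,V)$ agrees with a pair of independent variables outside an event of probability $\epsilon$, then $\beta(U,V)\le3\epsilon$.

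**Lemma 4.8** (Cost of a small shift). *Let $I_1,\dots,I_M$ be disjoint intervals of length $D$. There are models $\mathbb P_0$ with $\mu_t=0$ and $\mathbb P_{i,j}$ with $\mu_t=\kappa\mathbf e_j\mathbf 1\{t\in I_i\}$, all satisfying the assumptions, with the following property. If a test $\phi$ has $\mathbb E_0\phi\le\alpha$ and $\mathbb E_{i,j}\phi\ge1-\alpha$ for all $i,j$, then $D\ge cN(\kappa)\log(pM/\alpha)$.*

*Proof.* It suffices to construct models whose likelihood ratios $\Lambda_{i,j}$, possibly on a space that includes latent variables, are uncorrelated under $\mathbb P_0$ and satisfy
$$\mathbb E_0\Lambda_{i,j}^2\le\exp\{1+CD/N(\kappa)\}.\tag{4.6}$$
Indeed, their average $\bar\Lambda$ then obeys
$$(1-2\alpha)^2\le\big(\mathbb E_0[(\bar\Lambda-1)\phi]\big)^2\le\frac{\alpha}{pM}\exp\{1+CD/N(\kappa)\}.$$

Let $z=\sigma/\kappa$. Let $c_2,c_3$ be small constants, and then let $z_0$ be large. If $\theta>1/2$ or $z\le z_0$, take independent centered normal noise with variance $c_3^2\sigma^2$. Then $\mathbb E_0\Lambda_{i,j}^2=\exp\{D/(c_3z)^2\}$ and $N(\kappa)\le Cz^2$, so (4.6) holds. Assume from now on that $\theta\le1/2$ and $z>z_0$.

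*The null model.* Let $\mathcal S$ be a finite set of powers of two, chosen below. For $k\in\mathcal S$ put
$$\pi_k:=c_2k^{-a},\qquad A_k:=c_3\sigma(|\mathcal S|\pi_k)^{-1/q},$$
with $c_2$ so small that $\sum_k\pi_k\le1/2$. For each $k$, cut time into intervals of length $k$, and cut again at the ends of the $I_i$. Each resulting piece is *active* with probability $\pi_k$, independently of all others. An active piece $B$ carries independent labels $\xi_{B,j}$ with the standard Laplace law $F$.

Set $X_{t,j}=A_k\xi_{B,j}$, where $B$ is the active piece of largest scale $k$ containing $t$. If there is none, let $X_{t,j}$ be $c_3\sigma$ times a fresh variable with law $F$. At any time, scale $k$ is used with probability $\pi_k':=\pi_k\prod_{k'>k}(1-\pi_{k'})\ge\pi_k/2$.

*The alternatives.* Put $y:=\kappa/(c_3\sigma)\le1$. Let $F_y$ be $F$ shifted by $y$, and let $g:=(dF_y/dF-1)/y$. Then $|g|\le2$, $\int g\,dF=0$, and $\int xg\,dF=1$. Define
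$$V:=\sum_k\pi_k'kA_k^2,\qquad\omega_k:=\kappa kA_k/V.$$
We verify below that $\omega_k\le1/2$. Under $\mathbb P_{i,j}$, the labels $\xi_{B,j}$ of pieces $B\subset I_i$ of scale $k$ have law $(1+\omega_kg)F$. The affected observations have mean $\sum_k\pi_k'A_k\omega_k=\kappa$.

*The assumptions.* If $q<\infty$, then
$$\mathbb E|X_{t,j}|^q\le C_q\Big(\sum_k\pi_kA_k^q+(c_3\sigma)^q\Big)=2C_q(c_3\sigma)^q,$$
so Assumption 2.2(a) holds for small $c_3$. If $q=\infty$, an affected $X_{t,j}/(c_3\sigma)$ has law $(1+yg)F=F_y$, so Assumption 2.2(b) holds.

At most one piece of each scale $k>v$, and no piece of smaller scale, contains both $t$ and $t+v$. Deactivating these pieces makes past and future independent. Hence $\beta(v)\le3\sum_{k>v}\pi_k\le c_0v^{-a}$ for small $c_2$.

*The likelihood ratios.* We have $\Lambda_{i,j}=\prod(1+\omega_kg(\xi_{B,j}))$, the product being over active pieces in $I_i$. Given the activity pattern, these ratios are independent with mean one, so they are uncorrelated. Each $I_i$ has at most $D/k+2$ pieces of scale $k$. Therefore
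$$\mathbb E_0\Lambda_{i,j}^2\le\exp\Big\{4\sum_k(D/k+2)\pi_k\omega_k^2\Big\}\le\exp\{1+8D\kappa^2/V\}.$$

*The choice of scales.* If $\theta<1/2$, let $\mathcal S=\{k\}$, where $k$ is the largest power of two with $\pi_kA_k\ge2\kappa$. Then $k^{a(1-1/q)}\asymp z$ and $\omega_k=\kappa/(\pi_kA_k)\le1/2$. Also $\kappa^2/V=\pi_k\omega_k^2/k\le Cz^{-1/\theta}$.

If $\theta=1/2$, let $\mathcal S$ consist of all powers of two with $k^{1+a/q}\le\sqrt z$. Since $a(1-2/q)=1$,
$$V\asymp\sigma^2|\mathcal S|^{1-2/q}\asymp\sigma^2(\log ez)^{1-2/q},\qquad\omega_k\le Cz^{-1}k^{1+a/q}\le1/2.$$
In both cases $\kappa^2/V\le C/N(\kappa)$, which gives (4.6). □

**Theorem 4.9** (Minimax lower bounds).

*(i) Let $3d\le n$. If some test has level $\alpha$ and power at least $1-\alpha$ throughout $\mathcal P(d,\kappa)$, then*
$$d\ge c\Big\{N(\kappa)\log\frac{enp}{d\alpha}+\Big(\frac n\alpha\Big)^{1/(a+1)}\Big\}.$$

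*(ii) Let $(2K+1)d\le n$, and let $R\ge0$ be an integer. Suppose some estimator satisfies $\mathbb P(\max_i|\widehat\tau_i-\tau_i|>R)\le\alpha$ for every model in $\mathcal P(d,\kappa)$ with exactly $K$ breaks. Then*
$$R+1\ge c\min\big\{d,\ N(\kappa)\log(eK/\alpha)+(K/\alpha)^{1/a}\big\}.$$

*Proof.* It suffices to prove each term separately.

*The terms containing $N$.* For (i), apply Lemma 4.8 with $I_i=((i-1)d,id]$. Take $M=\lfloor n/d\rfloor-1$ if $n\ge5d$, and $M=1$ otherwise. The alternatives lie in $\mathcal P(d,\kappa)$, and $M\ge n/(5d)$.

For (ii), put $r:=R+1$ and $o_i:=(2i-1)d$. We may assume $5r\le d$. Apply the lemma in the first coordinate only, with $D=2R+1$, $M=K$, and $I_i=(o_i,o_i+D]$. Add $\kappa\mathbf e_1\sum_i\mathbf 1\{t>o_i+D\}$ to the data. The $i$th alternative moves $\tau_i$ from $o_i+D$ to $o_i$, so the estimator yields a test as in the lemma.

*An excursion noise.* Let $\zeta_{s,f}$, for integers with $0<f-s\le G$, be independent Poisson variables with mean $\lambda$. Think of $\zeta_{s,f}$ as the number of copies of the interval $(s,f]$. Set
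$$Q_t:=\sum_{s<t\le f}\zeta_{s,f},\qquad\varepsilon_t:=\kappa(Q_t-\mathbb EQ_t)\mathbf e_1.\tag{4.7}$$
This process is strictly stationary. Deleting the intervals that contain both $t$ and $t+k$ shows that $\beta(k)\le3\lambda G^2\mathbf 1\{k<G\}$. Also, $Q_t$ is Poisson with mean at most $\lambda G^2$. Both assumptions therefore hold if, for a small constant $c_4$,
$$\lambda G^{a+2}\le c_4.\tag{4.8}$$

We use the Poisson identity $\mathbb E[\zeta_{s,f}\Phi(\zeta)]=\lambda\mathbb E\Phi(\zeta+\delta_{s,f})$, where $\delta_{s,f}$ adds one copy of $(s,f]$. We also use that a Poisson variable $\Pi$ with mean $4\alpha$ and any $\phi\in[0,1]$ with $\mathbb E\phi\le\alpha$ satisfy
$$\mathbb E[\Pi\phi]\le\mathbb E\phi+\mathbb E(\Pi-1)_+\le\alpha+8\alpha^2<2\alpha.\tag{4.9}$$

*The mixing term in (i).* Take $G=5d$. If $n\ge5d$, let $\mathcal A$ consist of the pairs $(s,f)$ with $d\le s\le n-3d$ and $d\le f-s<2d$. Otherwise let it consist of those with $d\le s<2d$ and $n\le f<n+d$. In both cases $|\mathcal A|\ge nd/5$, and each mean sequence $\kappa\mathbf e_1\mathbf 1\{s<t\le f\}$ has spacing at least $d$.

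Put $\lambda=4\alpha/|\mathcal A|$ and $\Pi=\sum_{\mathcal A}\zeta_{s,f}$. If $d\le c(n/\alpha)^{1/(a+1)}$, then (4.8) holds. Adding $\delta_{s,f}$ to the null data produces exactly the corresponding alternative. The Poisson identity then gives $\mathbb E_0[\Pi\phi]\ge4\alpha(1-\alpha)$, contradicting (4.9).

*The mixing term in (ii).* Take $G=5r$ and $\lambda=4\alpha/(Kr^2)$. Then (4.8) holds if $r\le c(K/\alpha)^{1/a}$. Define
$$S_i:=o_i+[0,r),\qquad S_i':=o_i+[3r,4r),\qquad E_i:=o_i+[4r,5r).$$
Draw the $\tau_i$ independently and uniformly from $S_i\cup S_i'$, and let $\mu_t=\kappa\mathbf e_1\sum_i\mathbf 1\{t>\tau_i\}$. Let $\phi$ be the indicator that $\max_i|\widehat\tau_i-\tau_i|>R$.

Let $\Pi_i$ be the sum of $\zeta_{s,f}$ over $f\in E_i$ and over $s$ in whichever of $S_i,S_i'$ does not contain $\tau_i$. Then $\Pi=\sum_i\Pi_i$ is Poisson with mean $4\alpha$. For $(s,s',f)\in S_i\times S_i'\times E_i$,
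$$\mathbf 1\{t>s\}+\mathbf 1\{s'<t\le f\}=\mathbf 1\{t>s'\}+\mathbf 1\{s<t\le f\}.$$
So the configurations $(\tau_i=s,\ \zeta+\delta_{s',f})$ and $(\tau_i=s',\ \zeta+\delta_{s,f})$ give identical data. Since $s'-s>2R$, the estimator errs in at least one of them. Summing the Poisson identity over the $r^3$ triples gives $\mathbb E[\Pi_i\phi]\ge\lambda r^3/(2r)$. Hence $\mathbb E[\Pi\phi]\ge2\alpha$, again contradicting (4.9). □

Thus (4.4) and (4.5) are optimal up to constants. For (4.5), note that (4.4) and $K\le n/d$ make the second entry of the minimum in (ii) at most $Cd$. Part (ii) also bounds the diameters of confidence sets from below, since any point of a confidence set is an estimator.

Theorem 4.4 is optimal as well. Suppose that some estimators satisfy (4.3) at a scale $h\le n/6$, with a radius $r\le\sigma/5$, with probability $1-\alpha$ in every model. Rejecting when two estimates differ by more than $2r$ gives a test for $\mathcal P(2h,5r)$. Part (i) then forces $h\gtrsim L+(n/\alpha)^{1/(a+1)}$ and $N(5r)\lesssim h/L$, where $L=\log(enp/(h\alpha))$. These are the range and radius of Theorem 4.4.

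**Corollary 4.10** (The model of [1]). *Consider strictly stationary centered noise with $\|\varepsilon_{t,j}\|_{2+\delta}\le\sigma/3$ and $a>1$, and one break in $[\rho n,(1-\rho)n]$, where $\rho\le1/4$ and $n\ge9$. Up to constants that may also depend on $(\rho,\delta)$, detection with error probabilities $\alpha$ is possible if and only if*
$$n\gtrsim(\sigma/\kappa)^2\log(p/\alpha)+\alpha^{-1/a}.$$
*In that regime, the minimax localization radius $R$ satisfies*
$$R+1\asymp(\sigma/\kappa)^2\log(1/\alpha)+\alpha^{-1/a},$$
*and the same holds for the minimax diameter of a confidence set.*

*Proof.* The upper bounds are Theorems 4.5 and 4.7 with $q=\infty$, for which $\theta>1/2$. For the lower bounds take $d=\lfloor n/3\rfloor$ and $K=1$. The proof of Theorem 4.9 then uses only single breaks in $[n/4,3n/4]$, with independent normal noise or the noise (4.7). Both are strictly stationary, and both meet the moment bound when $c_3$ and $c_4$ are small. □

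**Proposition 4.11** (Sharpness of the confidence term in Theorem 4.1). *Let $u=\sigma$, $n\ge8$, and $\mathcal I_n(\gamma)\ne\emptyset$. There is a strictly stationary null model satisfying the assumptions in which, with probability greater than $\alpha$,*
$$\mathcal D\ge c\,u\,n^{-1/2}\min\{n,(n/\alpha)^{1/(a+1)}\}.$$

*Proof.* Let $k=\lfloor\min\{n/8,c(n/\alpha)^{1/(a+1)}\}\rfloor$, which is at least one for small $\alpha_0$. Take $\mu_t=0$ and use (4.7) with $\kappa=\sigma$, $G=2k$, and $\lambda=8\alpha/(nk)$. Then (4.8) holds and $\Theta^{(u)}=0$.

At most $3nk$ possible intervals meet $[1,n]$. At least $nk/4$ of them lie in $[1,n/2]$ and are longer than $k$. With probability at least $2\alpha e^{-24\alpha}>\alpha$, exactly one interval meeting $[1,n]$ is present, and it is of this kind. No observation is then truncated, and $|D_1^{(u)}(\lfloor n/2\rfloor)|\ge\sigma k/\sqrt n$. □

## 5. Implementation guidance and limitations

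With linear-time selection, each scale costs $O(np)$ operations, so the whole procedure costs $O(np\log n)$. It does not use the number, spacings, or sizes of the breaks. Except in Proposition 4.6, it does use $(a,q,c_0,\sigma)$. The constants are far from optimized, and no numerical study is reported.

The interquartile mean is the better block statistic when the marginal noise law is stable over time. For $a>1$ it gives $N(\kappa)=(\sigma/\kappa)^2$ for $\kappa\le\sigma$, however heavy the tails. If that law may vary, Theorem 4.9 shows that this rate is available only when $a(1-2/q)>1$.

The lower bounds concern $\kappa\le\sigma$ and $\alpha\le\alpha_0$. For $\theta\le1/2$ they use noise that is not strictly stationary. Under geometric mixing the upper bounds hold for every $a$, but we make no optimality claim for their mixing terms.

## 6. Conclusions and future directions

Under polynomial β-mixing, the spacing needed to detect a mean break is the sum of two terms. One pays for distinguishing a small shift among many coordinates and positions. The other pays for long excursions of the noise, and depends on neither the dimension nor the jump size. The localization error has the same structure, with the number of breaks in place of the number of coordinates and positions. The upper bounds all rest on Lemma 3.1, which bounds the number of coupling failures instead of excluding them.

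Several questions remain. One is the dependence on $\kappa$ for jumps much larger than the noise scale. Another is whether optimal confidence intervals can adapt to an unknown mixing exponent. Since Lemma 3.1 makes no reference to a particular statistic, it may also be useful for breaks in covariances and regression coefficients.
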